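\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbf{T}^{d}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HN}{\mathcal{H}_{N}}
\newcommand{\PP}{\mathbf{P}_{N,\beta}}
\newcommand{\EE}{\mathbb{E}_{N,\beta}}
\newcommand{\ZZ}{Z_{N,\beta}}
\newcommand{\emp}{\mathrm{emp}_{N}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\Fl}{\mathrm{Fluct}_{\mu}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}

\title{A short proof of concentration bounds for Gibbs measures of general interacting particle systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

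\begin{abstract}
This paper gives a short proof of Padilla-Garza's concentration and Laplace transform bounds for particles on the torus $\T$ with a positive definite interaction $g$. One scalar inequality, summed over Fourier modes, bounds the interaction below by a one-body potential, after which the Gibbs integral factorizes. For admissible kernels with $\widehat g(m)\le C|m|^{-\gamma}$ and $\gamma<d$, the range covered by the original argument, we recover the original rate. For $\gamma=d$, where the printed rate is false, we obtain $N^{-1}\log N$; for $\gamma>d$ we obtain only $N^{-1}$. For general lower semicontinuous kernels we prove the leading-order bound, provided that the equilibrium measure can be approximated in energy by measures of finite entropy. Our corrections to the printed concentration bounds are supported by counterexamples. We also prove lower bounds when the optimal perturbation of the equilibrium measure is non-negative and does not enlarge the support.
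\end{abstract}

\section{Introduction and motivation}

Consider $N\ge2$ particles $X_N=(x_1,\dots,x_N)$ on the torus $\T=\mathbf R^d/\mathbf Z^d$, with pair interaction $g$ and external potential $V$. Other side lengths reduce to this one by scaling, and Lebesgue measure always has mass one. The Hamiltonian and the Gibbs measure are
\[
 \HN(X_N)=\sum_{i\ne j}g(x_i-x_j)+N\sum_{i=1}^N V(x_i),
 \qquad
 \mathrm d\PP=\frac{1}{\ZZ}e^{-\beta\HN}\dd X_N .
\]
We write $\EE$ for the expectation and set $\theta=N\beta$. The inverse temperature $\beta>0$ may vary with $N$.

For a probability measure $\mu$, which we identify with its density when it has one, let
\[
 \E(\mu)=\iint g(x-y)\dd\mu(x)\dd\mu(y),\qquad
 \E_V(\mu)=\E(\mu)+\int V\dd\mu,\qquad
 \ent[\mu|\nu]=\int\log\frac{\mathrm d\mu}{\mathrm d\nu}\dd\mu .
\]
The relative entropy is $+\infty$ unless $\mu\ll\nu$, and $\ent[\mu]$ stands for $\ent[\mu|\mathrm dx]$. The \emph{equilibrium measure} $\mu_\infty$ minimizes $\E_V$, and its support is denoted $\Sigma$. The \emph{thermal equilibrium measure} $\mu_\theta$ minimizes $\E_V+\theta^{-1}\ent$. With $\mu$ equal to either of them, the object of study is
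\[
 \Fl[f]=\int f\dd(\emp-\mu),\qquad \emp=\frac1N\sum_{i=1}^N\delta_{x_i}.
\]

Padilla-Garza \cite[Theorem 2.8]{PG} bounds the tails of $\Fl[f]$ by a Gaussian governed by
\[
 \sigma(f)^2=\sum_{m\ne0}\frac{|\widehat f(m)|^2}{\widehat g(m)},
 \qquad \widehat f(m)=\int f(x)e^{-2\pi i m\cdot x}\dd x ,
\]
a quantity written $\|h_{-1/2}(f)\|_{L^2}^2$ there. Our goal is a simpler proof of that theorem.

The idea is to linearize the interaction. If $g$ is continuous, completing the square gives $\E(\emp)\ge\int\phi\dd\emp-\frac14\sigma(\phi)^2$ for every smooth $\phi$ of mean zero. The right side is a sum of one-particle terms, so its exponential can be integrated exactly. Lemma \ref{lem:linear} shows that the inequality survives, with a small error, when $g$ is singular and the diagonal is removed. The choice $\phi=2g*\mu\pm uf$ then handles the centering measure and the test function together.

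\section{Main results}

We work with two classes of kernels. Both $g$ and $V$ take values in $(-\infty,\infty]$. Throughout, $V$ is lower semicontinuous (l.s.c.) and integrable, as in \cite{PG}.

\begin{definition}
The kernel $g$ is \emph{weakly admissible} if it is even, integrable, l.s.c., and strictly positive definite. The last condition means that $\iint g(x-y)\dd\mu(x)\dd\nu(y)$ is an inner product on the span of the probability measures of finite energy.

A probability measure $\nu$ is \emph{regular} if it is the weak limit of probability measures $\nu_n$ of finite entropy with $\E_V(\nu_n)\to\E_V(\nu)$. This is automatic if $\ent[\nu]<\infty$ or if $V$ is continuous (see Section \ref{sec:prelim}).
\end{definition}

\begin{definition}\label{def:adm}
The kernel $g$ is \emph{admissible} if:
\begin{itemize}
\item[1.] $g$ is even and integrable, and $\widehat g>0$.
\item[2.] $C^{-1}|m|^{-\lambda}\le\widehat g(m)\le C|m|^{-\gamma}$ for all $m\neq0$, for some $C>0$ and $0<\gamma\le\lambda$.
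\item[3.] The functions $p_s(x)=\sum_{m\ne0}e^{-s/\widehat g(m)}e^{2\pi i m\cdot x}$ are bounded below, uniformly for small $s>0$.
\end{itemize}
\end{definition}

The definition in \cite{PG} also imposes pointwise bounds on $g$ and $\nabla g$, which we will not need.

Smoothness is measured by the seminorms $\|\varphi\|_{W^s}=\sum_{m\ne0}|m|^s|\widehat\varphi(m)|$, $s\in\mathbf R$. Given an admissible kernel and $\alpha,\kappa>0$, set
\[
 a=\min\Big\{1,\frac\alpha\lambda,\frac\kappa\lambda\Big\},\qquad
 \varepsilon_N=
 \begin{cases}
  N^{-a/(a+d/\gamma-1)}&\text{if }\gamma<d,\\
  (aN)^{-1}\log N&\text{if }\gamma=d,\\
  N^{-1}&\text{if }\gamma>d.
 \end{cases}
\]
The error terms in our estimates are
\[
 \eta_N=C\varepsilon_N\|f\|_{W^\kappa},\qquad
 \delta_N=C\varepsilon_N\big(1+\|\mu\|_{W^{(a-1)\gamma}}\big),
\]
where $C$ depends only on $g,\gamma,\lambda$, and
\[
 D=\begin{cases}
  0&\text{if }\mu=\mu_\theta,\\
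  \ent[\mu_\infty]+\log\int e^{-\theta\zeta}\dd x&\text{if }\mu=\mu_\infty .
 \end{cases}
\]
Here $\zeta$ is $V+2g*\mu_\infty$ minus its $\mu_\infty$-average. We will see that $\zeta\ge0$ a.e., so that $D\le\ent[\mu_\infty]$.

In the three theorems below, $f$ is a continuous real function with $\|f\|_{W^\kappa}<\infty$ and $\sigma=\sigma(f)\in(0,\infty)$. The value $\kappa=0$ is allowed in each item a).

\begin{theorem}[Concentration bounds]\label{thm:conc}
Let $r>0$.
\begin{itemize}
\item[a)] If $g$ is weakly admissible, $\mu=\mu_\infty$ is regular, and $\theta\to\infty$, then
\begin{equation}\label{eq:concweak}
 \limsup_{N\to\infty}\frac1{N^2\beta}\log\PP\big(|\Fl[f]|\ge r\big)\le-\frac{r^2}{\sigma^2}.
\end{equation}
\item[b)] If $g$ is admissible and $\mu\in\{\mu_\theta,\mu_\infty\}$, then for all $\alpha>0$, $N\ge2$ and $\beta>0$,
\begin{equation}\label{eq:conc}
 \PP\big(|\Fl[f]|\ge r\big)\le
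 \exp\Big(-N^2\beta\Big[\frac{(r-\eta_N)_+^2}{\sigma^2}-\delta_N\Big]+ND\Big).
\end{equation}
\end{itemize}
\end{theorem}

We deduce this from the next result by Markov's inequality.

\begin{theorem}[Laplace transform]\label{thm:laplace}
Let $u\ge0$. Under the hypotheses of items a) and b) of Theorem \ref{thm:conc}, respectively,
\begin{align*}
 \text{a)}\quad&\log\EE\, e^{N^2\beta u|\Fl[f]|}\le N^2\beta\Big(\frac{u^2\sigma^2}4+o(1)\Big),\\
 \text{b)}\quad&\log\EE\, e^{N^2\beta u|\Fl[f]|}\le N^2\beta\Big(\frac{u^2\sigma^2}4+u\eta_N+\delta_N\Big)+ND.
\end{align*}
\end{theorem}

Both theorems are proved in Section \ref{sec:upper}.

\begin{remark}[Relation to the printed statement]\label{rem:compare}
For $\gamma<d$ we have $\varepsilon_N=N^{q^*}$, where
\[
 q^*=\max\Big\{-\frac\gamma d,\ \Big(\frac{\lambda}{\alpha'}-\frac{\lambda d}{\alpha'\gamma}-1\Big)^{-1}\Big\},\qquad \alpha'=\min\{\alpha,\kappa\},
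\]
is the exponent in \cite[Theorem 2.8]{PG}. The seminorm $\|\mu\|_{W^{\alpha-\lambda}}$ in that theorem, which \cite{PG} defines for $\alpha\ge\lambda$, dominates ours. Its entropy term $\ent[\mu_\infty]-\log|\Sigma|$ dominates $D$. Hence Theorem \ref{thm:conc} contains \cite[Theorem 2.8]{PG}, once the latter is corrected as follows. The appendix gives a counterexample for each item.
\begin{itemize}
\item[1.] The leading-order bound is misprinted as $\limsup\frac{-1}{N^2\beta}\log\PP(\cdots)\le r^2\sigma^2$. It should read \eqref{eq:concweak}.
\item[2.] Lower semicontinuity of $g$ and regularity are not listed in \cite{PG}. They are assumed in the large deviation principle \cite{GZldp} on which the proof there rests.
\item[3.] The positive part in \eqref{eq:conc} is missing in \cite{PG}.
\item[4.] The rate $N^{q^*}$ is false for $\gamma=d$. Its proof in \cite{PG} uses $\int_t^1s^{-d/\gamma}\dd s\le Ct^{1-d/\gamma}$, which requires $\gamma<d$.
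\item[5.] Suppose that the printed statement is extended to $\alpha<\lambda$ by omitting the mode $m=0$ from the seminorm. For $\gamma=\lambda$ it still follows from ours. For $\gamma<\lambda$ it can fail, and the index should be $\alpha-\gamma$, as in \cite[Lemma 2.5]{PG}. That version follows from ours, since $(a-1)\gamma\le\alpha-\gamma$.
\end{itemize}
For $\gamma>d$, the printed exponent can be smaller than $-1$. We neither prove nor refute that rate, which by item 4 is not established in \cite{PG} either.

Theorem \ref{thm:laplace} corresponds in the same way to \cite[Theorem 2.10 a)]{PG}. The error terms there are printed with a minus sign, which the case $u=0$ rules out.
\end{remark}

The constant $\sigma^2$ is optimal. To state this, let $h_{-1}(f)$ be the distribution of mean zero with Fourier coefficients $\widehat f(m)/\widehat g(m)$ for $m\neq0$. Put
\[
 \nu_r=\mu+\frac r{\sigma^2}h_{-1}(f),\qquad \osc f=\max f-\min f .
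\]

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $r>0$ and $u=2r/\sigma^2$.
\begin{itemize}
\item[a)] Let $g$ be weakly admissible, $\mu=\mu_\infty$ and $\theta\to\infty$. Suppose that for some $r_0>r$, each $\nu_s$ with $0<s<r_0$ is non-negative, supported in $\Sigma$, and regular. Then
\[
 \liminf_{N\to\infty}\frac{\log\PP(\Fl[f]\ge r)}{N^2\beta}\ge-\frac{r^2}{\sigma^2},\qquad
 \liminf_{N\to\infty}\frac{\log\EE\, e^{N^2\beta u\Fl[f]}}{N^2\beta}\ge\frac{u^2\sigma^2}4 .
\]
\item[b)] Let $g$ be admissible, and let $\nu_r$ be non-negative with finite entropy. If $\mu=\mu_\theta$, set $R=\ent[\nu_r|\mu_\theta]$. If $\mu=\mu_\infty$, assume that $\nu_r$ is supported in $\Sigma$ and that $\theta\to\infty$, and set $R=\ent[\nu_r]+\log|\Sigma|+o(1)$, with a suitable $o(1)$ independent of $f$ and $r$. Then, for every integer $1\le K\le N$,
\begin{align*}
 \log\PP\Big(\Fl[f]\ge r-\frac{2\osc f}K\Big)&\ge-N^2\beta\Big(\frac{r^2}{\sigma^2}+\delta_N\Big)-NR-K\log(N+1),\\
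 \log\EE\, e^{N^2\beta u\Fl[f]}&\ge N^2\beta\Big(\frac{u^2\sigma^2}4-\delta_N\Big)-NR .
\end{align*}
\end{itemize}
\end{theorem}

Section \ref{sec:lower} contains the proof, which is not needed for the upper bounds.

\begin{remark}
Theorem \ref{thm:lower} is our counterpart of \cite[Theorems 2.9 and 2.10 b)]{PG}, not a literal restatement. In particular, the small shift of $r$ is placed in the threshold, and both inequalities carry the same entropy term $R$. With $K=\lceil N/\log^2(N+1)\rceil$, the shift is $O(N^{-1}\log^2N)$ and $K\log(N+1)=o(N)$.
\end{remark}

\section{Further work}

\begin{itemize}
\item[1.] For $\gamma>d$, the self-interaction $g(0)/N$ limits our rate. It would be interesting to decide whether \eqref{eq:conc} holds with a smaller error in that range.
\item[2.] The term $\delta_N$ in Theorem \ref{thm:laplace} remains at $u=0$, because the numerator and denominator of the Laplace transform are estimated separately. A central limit theorem would require their errors to cancel.
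\end{itemize}

\section{Literature comparison}

The proof in \cite{PG} follows a scheme developed in \cite{MMS,CHM,GZconc,GZPG}. It smooths the empirical measure, estimates the resulting changes in the energy and in the linear statistic, and applies a tail bound for the energy obtained from splitting formulae. The Laplace transform is then recovered by integrating the tails. Weakly admissible kernels are treated by a large deviation principle and a constrained minimization. We know of no other proof in this generality. Ours needs no smoothed measure, energy tail bound, integration of tails, large deviation principle or Lagrange multiplier.

We keep two ingredients of that scheme, and reprove both in a few lines. The first is the lower bound on $\ZZ$ by Jensen's inequality \cite[Lemma 4.1]{CHM}. The second is the minorant $g_t-Bt$ of the kernel, together with the estimate of $g_t(0)$. This is taken from \cite{PG}, which adapts the heat kernel argument of \cite{GZconc}; the idea goes back to Elkies \cite[Chapter VI]{Lang}. Bounding an interaction below through a continuous positive definite minorant is a classical device in stability theory \cite{Onsager}, \cite[Section 3.2]{Ruelle}. The truncation that we use for weakly admissible kernels is also classical, see \cite[Proposition 2.1]{GZldp}.

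Berman \cite{Berman} derives concentration from a sub-Gaussian Laplace bound for the two-dimensional Coulomb gas, using complex geometry. The same order of deduction is mentioned in \cite{PG}, where it is also noted that a direct estimate of the Laplace transform is hindered by the unknown equilibrium measure of $V-uf$. Lemma \ref{lem:linear} removes this obstacle, since it applies to an arbitrary field $\phi$, whether or not $\phi$ is the potential of a probability measure.

For the lower bounds, \cite{PG} constructs well-separated configurations and estimates their energy pointwise. We use stratified sampling instead. Placing points in quantile cells goes back at least to \cite{BAG}, and the multinomial estimate comes from the method of types \cite[Section 11.1]{CT}. Here the cells are quantiles of $f$, and only the mean energy has to be computed.

Finer results are known for particular kernels. Cohen and Hern\'andez \cite{CH} give a short proof of exponential tails at scale $N^{-2/d}$ for Coulomb gases in dimension $d\ge3$ and $C^2$ test functions. Refined partition function estimates for logarithmic, Riesz and Coulomb interactions appear in \cite{DGR,WZ}. None of these results is used below.

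\section{Preliminaries}\label{sec:prelim}

Adding constants to $g$ and $f$ does not affect our statements. In the proofs we therefore take $\widehat g(0)=\widehat f(0)=0$, and all sums over $m$ omit $m=0$.

\begin{lemma}\label{lem:kernel}
Let $g$ be admissible, and let $g_t(x)=\sum_m\widehat g(m)e^{-t/\widehat g(m)}e^{2\pi im\cdot x}$. There is $B>0$ such that $g_t-Bt$ increases to $g$ a.e.\ as $t\downarrow0$.
\end{lemma}

\begin{proof}
Since $|p_s|\le p_{s_0}(0)$ for $s\ge s_0$, there is $B$ such that $p_s\ge-B$ for all $s>0$. Thus $\partial_t(g_t-Bt)=-p_t-B\le0$. The integrals $\int(g_t-Bt)=-Bt$ are bounded above, so the monotone limit is also a limit in $L^1$. It therefore has the Fourier coefficients of $g$.
\end{proof}

We take this l.s.c.\ limit as the representative of an admissible kernel, which does not change the Gibbs measure.

For both classes of kernels, every probability measure $\nu$ satisfies
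\begin{equation}\label{eq:parseval}
 \E(\nu)=\sum_m\widehat g(m)|\widehat\nu(m)|^2\ \ge0 .
\end{equation}
For admissible $g$, this is monotone convergence. For weakly admissible $g$, the left side is at least the sum by Bessel's inequality, applied to $\nu-\mathrm dx$ in the energy inner product. It is at most the sum by lower semicontinuity along the Fej\'er means of $\nu$. The Fej\'er means also show that every $\nu$ is regular when $V$ is continuous.

By the parallelogram law, \eqref{eq:parseval} extends to differences of probability measures of finite energy. The functionals defining $\mu_\infty$ and $\mu_\theta$ are thus strictly convex. They are also l.s.c.\ on a compact set and finite at $\mathrm dx$, so both minimizers exist and are unique.

For $\mu\in\{\mu_\theta,\mu_\infty\}$, define
\[
 U=V+2g*\mu,\qquad \rho=\frac{e^{-\theta U}}{\int e^{-\theta U}\dd x}.
\]
The function $U$ is l.s.c.\ and integrable, so $\rho$ is a bounded density. For any probability measure $\nu$ of finite energy, the definitions give
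\begin{align}
 \E_V(\nu)+\E(\mu)&=\E(\nu-\mu)+\int U\dd\nu,\label{eq:expand}\\
 \ent[\nu|\rho]&=\ent[\nu]+\theta\int U\dd\nu+\log\int e^{-\theta U}\dd x.\label{eq:relent}
\end{align}

\begin{lemma}[First order conditions]\label{lem:foc}
If $\mu=\mu_\theta$, then $\rho=\mu$. If $\mu=\mu_\infty$, then $\zeta\ge0$ Lebesgue-a.e., $\zeta=0$ $\mu$-a.e., $\zeta\le0$ on $\Sigma$, and every probability measure $\nu$ of finite energy satisfies
\begin{equation}\label{eq:growth}
 \E_V(\nu)-\E_V(\mu)=\E(\nu-\mu)+\int\zeta\dd\nu\ \ge\ \E(\nu-\mu).
\end{equation}
In both cases $\ent[\mu|\rho]=D$.
\end{lemma}

\begin{proof}
Compare $\mu$ with $(1-s)\mu+s\nu$ using \eqref{eq:expand}, divide by $s$, and let $s\downarrow0$. For $\mu=\mu_\theta$, convexity of the entropy and \eqref{eq:relent} yield $\ent[\mu|\rho]\le\ent[\nu|\rho]$, and we take $\nu=\rho$.

For $\mu=\mu_\infty$ we get $\int\zeta\dd\nu\ge0$, hence \eqref{eq:growth}. Taking for $\nu$ the normalized restrictions of $\mathrm dx$ and of $\mu$ to Borel sets shows that $\zeta\ge0$ a.e.\ for both measures. As $\int\zeta\dd\mu=0$, we have $\zeta=0$ $\mu$-a.e., so the closed set $\{\zeta\le0\}$ contains $\Sigma$. The last claim follows from \eqref{eq:relent}.
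\end{proof}

\begin{lemma}\label{lem:jensen}
For every probability measure $\nu$, $\ \log\ZZ\ge-N^2\beta\,\E_V(\nu)-N\ent[\nu]$.
\end{lemma}

\begin{proof}
We may assume that the right side is finite. If $Q$ is a probability density carried by a set $\Lambda$ of configurations, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
 \log\int_\Lambda e^{-\beta\HN}\dd X_N\ge-\beta\int\HN\dd Q-\ent[Q].
\end{equation}
Take $Q=\nu^{\otimes N}$, for which $\int\HN\dd Q=N^2\E_V(\nu)-N\E(\nu)\le N^2\E_V(\nu)$.
\end{proof}

\section{Proof of concentration bounds}\label{sec:upper}

This section proves Theorems \ref{thm:conc} and \ref{thm:laplace}. We start with the linearization.

\begin{lemma}\label{lem:linear}
Let $g$ be admissible, and let $\phi$ be real and continuous, with mean zero. For every configuration $X_N$,
\[
 \frac1{N^2}\sum_{i\ne j}g(x_i-x_j)\ge\int\phi\dd\emp-\frac{\sigma(\phi)^2}4
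 -C\varepsilon_N\Big(1+\sum_m\frac{|\widehat\phi(m)|}{\widehat g(m)^a}\Big).
\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite, so that $\sum_m|\widehat\phi(m)|<\infty$. Let $0<t\le1$, and write $z=\widehat{\emp}(m)$ and $w=e^{-t/\widehat g(m)}$, suppressing the dependence on $m$. Use $g\ge g_t-Bt$ and add the diagonal terms:
\[
 \frac1{N^2}\sum_{i\ne j}g(x_i-x_j)\ge\sum_mw\,\widehat g\,|z|^2-\frac{g_t(0)}N-Bt .
\]
Complete the square in each mode. Since $|z|\le1$ and $0\le w\le1$,
\[
 w\,\widehat g\,|z|^2\ \ge\ w\Big(\re(\widehat\phi\,\overline z)-\frac{|\widehat\phi|^2}{4\widehat g}\Big)
 \ \ge\ \re(\widehat\phi\,\overline z)-\frac{|\widehat\phi|^2}{4\widehat g}-(1-w)|\widehat\phi| .
\]
Now sum over $m$, using $1-w\le\min\{1,t/\widehat g\}\le(t/\widehat g)^a$ and $t\le t^a$. This gives the claim with $t^a+g_t(0)/N$ in place of $\varepsilon_N$.

It remains to choose $t$. We have $g_t(0)\le C\sum_m|m|^{-\gamma}e^{-t|m|^\gamma/C}$. By comparison with an integral, this is at most $Ct^{1-d/\gamma}$ if $\gamma<d$, at most $C\log(2/t)$ if $\gamma=d$, and at most $C$ if $\gamma>d$. Take $t=N^{-1/(a+d/\gamma-1)}$ in the first case and $t=N^{-1/a}$ in the other two.
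\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:conc} and \ref{thm:laplace}]
\textbf{Step 1:} Laplace transform for admissible kernels.

We may assume that $\delta_N<\infty$. Then $\phi=2g*\mu\pm uf$ agrees a.e.\ with the sum of an absolutely convergent Fourier series. By \eqref{eq:parseval} and item 2 of Definition \ref{def:adm},
\[
 \frac{\sigma(\phi)^2}4=\E(\mu)\pm u\int f\dd\mu+\frac{u^2\sigma^2}4,\qquad
 \sum_m\frac{|\widehat\phi|}{\widehat g^{\,a}}\le C\|\mu\|_{W^{(a-1)\gamma}}+Cu\|f\|_{W^\kappa}.
\]
Applying Lemma \ref{lem:linear} with both signs gives, for a.e.\ $X_N$,
\begin{equation}\label{eq:key}
 u|\Fl[f]|-\frac{\HN}{N^2}\le-\frac1N\sum_{i=1}^NU(x_i)+\E(\mu)+\frac{u^2\sigma^2}4+u\eta_N+\delta_N .
\end{equation}
Multiply by $N^2\beta$, exponentiate and integrate. The right side factorizes. Dividing by $\ZZ$ and using Lemma \ref{lem:jensen} with $\nu=\mu$, we obtain
\begin{align*}
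 \log\EE\, e^{N^2\beta u|\Fl[f]|}\le{}&N^2\beta\Big(\frac{u^2\sigma^2}4+u\eta_N+\delta_N\Big)\\
 &+N\Big[\log\int e^{-\theta U}\dd x+\theta\big(\E(\mu)+\E_V(\mu)\big)+\ent[\mu]\Big].
\end{align*}
Since $\E(\mu)+\E_V(\mu)=\int U\dd\mu$, the square bracket equals $\ent[\mu|\rho]=D$. This is Theorem \ref{thm:laplace} b).

\medskip
\textbf{Step 2:} Laplace transform for weakly admissible kernels.

Let $\mu=\mu_\infty$. We claim that, uniformly in $X_N$,
\begin{equation}\label{eq:keyweak}
 \frac{\HN}{N^2}-u|\Fl[f]|\ge\E_V(\mu)-\frac{u^2\sigma^2}4-o(1).
\end{equation}
By compactness, it suffices to check this along sequences of configurations, with $N\to\infty$, whose empirical measures converge weakly to some $\nu$. For $M>0$,
\[
 \frac{\HN}{N^2}\ge\iint\min\{g(x-y),M\}\dd\emp(x)\dd\emp(y)+\int V\dd\emp-\frac MN .
\]
The integrands are l.s.c., so letting $N\to\infty$ and then $M\to\infty$ gives $\liminf\HN/N^2\ge\E_V(\nu)$. If $\E_V(\nu)=\infty$, there is nothing more to check. Otherwise, \eqref{eq:growth}, \eqref{eq:parseval} and the Cauchy--Schwarz inequality give
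\[
 \E_V(\nu)-u\Big|\int f\dd(\nu-\mu)\Big|\ge\E_V(\mu)+\E(\nu-\mu)-u\sigma\sqrt{\E(\nu-\mu)}\ge\E_V(\mu)-\frac{u^2\sigma^2}4,
\]
which proves \eqref{eq:keyweak}.

Since $\mu$ is regular and $\theta\to\infty$, Lemma \ref{lem:jensen} gives $\log\ZZ\ge-N^2\beta(\E_V(\mu)+o(1))$. The configuration space has volume one, so this bound and \eqref{eq:keyweak} prove Theorem \ref{thm:laplace} a).

\medskip
\textbf{Step 3:} Tail bounds.

Markov's inequality gives $\PP(|\Fl[f]|\ge r)\le e^{-N^2\beta ur}\,\EE\, e^{N^2\beta u|\Fl[f]|}$. Take $u=2r/\sigma^2$ to obtain \eqref{eq:concweak}, and $u=2(r-\eta_N)_+/\sigma^2$ to obtain \eqref{eq:conc}.
\end{proof}

\section{Proof of lower bounds}\label{sec:lower}

To prove Theorem \ref{thm:lower}, we localize Lemma \ref{lem:jensen} to configurations with a nearly prescribed average of $f$.

\begin{lemma}\label{lem:strata}
Let $\nu$ be a probability measure and $1\le K\le N$ an integer. Let $\Lambda$ be the set of configurations with $|\int f\dd(\emp-\nu)|\le\frac2K\osc f$. Then
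\[
 \log\int_\Lambda e^{-\beta\HN}\dd X_N\ge-N^2\beta\,\E_V(\nu)-N\ent[\nu]-K\log(N+1).
\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite, so that $\nu$ has no atoms. Write $N=n_1+\dots+n_K$ with integers $1\le n_j\le2N/K$. Cutting at quantiles of $f$, and subdividing level sets if necessary, partition $\T$ into Borel sets $A_j$ with $\nu(A_j)=n_j/N$ and $\sup_{A_j}f\le\inf_{A_{j+1}}f$. Let $\Lambda_0$ consist of the configurations with exactly $n_j$ points in each $A_j$. On $\Lambda_0$,
\[
 \Big|\int f\dd(\emp-\nu)\Big|\le\sum_j\frac{n_j}N\Big(\sup_{A_j}f-\inf_{A_j}f\Big)\le\frac2K\osc f,
\]
so $\Lambda_0\subset\Lambda$.

Under $\nu^{\otimes N}$, the occupation numbers $(k_j)$ have probability proportional to $\prod_jn_j^{k_j}/k_j!$, and each factor is largest at $k_j=n_j$. There are at most $(N+1)^K$ such vectors, so $\nu^{\otimes N}(\Lambda_0)\ge(N+1)^{-K}$.

Let $Q$ be $\nu^{\otimes N}$ conditioned on $\Lambda_0$. Up to relabelling, it is the law of $N$ independent points, $n_j$ of which have law $\omega_j=\nu(\,\cdot\,|A_j)$. Since $\sum_jn_j\omega_j=N\nu$,
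\[
 \int\HN\dd Q=N^2\E_V(\nu)-\sum_jn_j\E(\omega_j)\le N^2\E_V(\nu),\qquad
 \ent[Q]=N\ent[\nu]-\log\nu^{\otimes N}(\Lambda_0).
\]
Now apply \eqref{eq:jensen}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Step 1:} Reduction to an upper bound on the partition function.

For a probability measure $\nu$, put $b=\int f\dd(\nu-\mu)$ and $I(\nu)=N^2\beta\,\E_V(\nu)+N\ent[\nu]+\log\ZZ$. Lemma \ref{lem:strata}, and Lemma \ref{lem:jensen} for the potential $V-uf$, give
\begin{equation}\label{eq:reduction}
\begin{aligned}
 \log\PP\Big(\Fl[f]\ge b-\frac{2\osc f}K\Big)&\ge-I(\nu)-K\log(N+1),\\
 \log\EE\, e^{N^2\beta u\Fl[f]}&\ge N^2\beta ub-I(\nu).
\end{aligned}
\end{equation}
If $\nu_s\ge0$, then $\nu_s$ is a probability measure with $b=s$ and $\E(\nu_s-\mu)=s^2/\sigma^2$, by \eqref{eq:parseval}. If moreover $\mu=\mu_\infty$ and $\nu_s$ is supported in $\Sigma$, then Lemma \ref{lem:foc} gives
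\begin{equation}\label{eq:cost}
 \E_V(\nu_s)\le\E_V(\mu)+s^2/\sigma^2 .
\end{equation}
Note also that $ur-r^2/\sigma^2=u^2\sigma^2/4$.

\medskip
\textbf{Step 2:} Item a).

By \eqref{eq:keyweak} with $u=0$, we have $\log\ZZ\le-N^2\beta(\E_V(\mu)-o(1))$. Fix $\epsilon>0$. By \eqref{eq:cost} and the regularity of $\nu_s$ for $s$ slightly larger than $r$, there is $\nu$ of finite entropy with $b>r$ and $\E_V(\nu)\le\E_V(\mu)+r^2/\sigma^2+\epsilon$. Then $I(\nu)\le N^2\beta(r^2/\sigma^2+\epsilon+o(1))$. Use \eqref{eq:reduction} with $K=\lceil\sqrt N\rceil$, and let $N\to\infty$ and then $\epsilon\to0$.

\medskip
\textbf{Step 3:} Item b).

It suffices to show that $I(\nu_r)\le N^2\beta(r^2/\sigma^2+\delta_N)+NR$. For $\mu=\mu_\theta$, integrating \eqref{eq:key} with $u=0$ gives
\[
 \log\ZZ\le N^2\beta\big(\E(\mu)+\delta_N\big)+N\log\int e^{-\theta U}\dd x,
\]
and the claim follows from \eqref{eq:expand}, \eqref{eq:relent} and $\rho=\mu_\theta$.

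For $\mu=\mu_\infty$, fix a smooth $\psi\ge0$ that vanishes on $\Sigma$. Use \eqref{eq:key} with $\psi$ in place of $f$ and $1/\theta$ in place of $u$. We have $\Fl[\psi]=\frac1N\sum_i\psi(x_i)$, and $U\ge\E(\mu)+\E_V(\mu)$ a.e.\ because $\zeta\ge0$. Since $\theta\to\infty$ and $\varepsilon_N\to0$, integration gives
\[
 \log\ZZ\le N^2\beta\big(\delta_N-\E_V(\mu)\big)+N\Big(\log\int e^{-\psi}\dd x+o(1)\Big).
\]
As $\Sigma$ is closed, $\int e^{-\psi}$ can be made arbitrarily close to $|\Sigma|$. The claim now follows from \eqref{eq:cost}.
\end{proof}

\section{Appendix: Counterexamples to the printed statement}

The five examples below correspond to the five items of Remark \ref{rem:compare}. They are not used in the proofs above. By the \emph{thermal bound} we mean the inequality for $\mu_\theta$ printed in \cite[Theorem 2.8]{PG}:
\[
 \PP\big(|\mathrm{Fluct}_{\mu_\theta}[f]|\ge r\big)\le\exp\Big(-N^2\beta\Big[\frac{(r-CN^{q^*}\|f\|_{W^\kappa})^2}{\sigma(f)^2}-C\big(1+\|\mu_\theta\|_{W^{\alpha-\lambda}}\big)N^{q^*}\Big]\Big),
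\]
where $C$ may depend on $V$ and $g$.

\medskip
\textbf{1. The leading-order bound.} Replacing $(f,r)$ by $(sf,sr)$ leaves the event unchanged and multiplies $r^2\sigma^2$ by $s^4$. Letting $s\to0$, the printed bound would force the exponential rate to vanish. For $V=0$, this contradicts \eqref{eq:concweak}.

\medskip
\textbf{2. Regularity and semicontinuity.} Let $d=1$, and let $g$ be the continuous kernel with $\widehat g(m)=(1+m^2)^{-1}$. The l.s.c.\ potential $V=-\mathbf 1_{\{0\}}$ has the same Gibbs measure as $V=0$, so $\emp$ concentrates around $\mathrm dx$. However,
\[
 \E_V\big((1-s)\,\mathrm dx+s\delta_0\big)=\E_V(\mathrm dx)-s+O(s^2),
\]
so $\mu_\infty\ne\mathrm dx$. Thus \eqref{eq:concweak} fails without regularity.

Next, take the kernel $g+\mathbf 1_{\{0\}}$, which is strictly positive definite but not l.s.c., and the potential $-2g$. The mean-field energy of $\nu$ is $\E(\nu-\delta_0)+\sum_x\nu(\{x\})^2-g(0)$, where $\E$ refers to $g$. Its infimum $-g(0)$ is not attained, so there is no equilibrium measure.

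\medskip
\textbf{3. The positive part.} Fix an admissible $g$, $N$ and $\beta$. Let $V=0$, $\alpha=\kappa=\lambda$ and $f=\cos(2\pi m\cdot x)$. Then $\|f\|_{W^\kappa}^2/\sigma(f)^2\ge C^{-1}|m|^\lambda$. For a large fixed $m$, the right side of the thermal bound therefore has a limit smaller than $1$ as $r\downarrow0$. The left side tends to $1$.

\medskip
\textbf{4. The case $\gamma=d$.} Let $d=1$, $V=0$ and $g(x)=1-\log|2\sin\pi x|$. Then $\widehat g(m)=1/(2|m|)$ for $m\ne0$, and $1+p_s$ is a Poisson kernel. So $g$ is admissible with $\gamma=\lambda=1$, and $q^*=-1$. Take $\alpha=1$, $\kappa=1/4$, $r=\log N$ and
\[
 f(x)=\sum_{j=1}^N\frac{\cos(2\pi jNx)}j,\qquad\text{so that}\qquad \sigma(f)^2\le N(1+\log N),\quad\|f\|_{W^\kappa}\le4\sqrt N .
\]
For a large fixed $N$, the square bracket in the thermal bound is positive, so the right side tends to $0$ as $\beta\to\infty$.

On the other hand, the Gibbs measure is translation invariant and concentrates on the minimizers of $\HN$, which are the equally spaced configurations. The fluctuation thus converges in law to $f(y)$, with $y$ uniform. Since $f(0)>\log N$, the left side does not tend to $0$.

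\medskip
\textbf{5. Negative indices.} Let $d=1$, and let $g$ be the periodic Riesz kernel with $\widehat g(m)=|m|^{-1/2}$ for $m\neq0$. It is continuous away from $0$ and tends to $g(0)=\infty$ there. Since $1+p_s$ is a periodized stable density, $g$ is admissible, and we may take $\gamma=1/2$ and $\lambda=3$. For $\alpha=\kappa=1$, we have $q^*<0$ and $\|\nu\|_{W^{\alpha-\lambda}}\le4$ for all probability measures $\nu$. Suppose that the thermal bound holds for $f=2+\cos2\pi x$ and every continuous $V$.

Write $\mu^V$ for the equilibrium measure of $V$. By \eqref{eq:growth} and regularity, $\mu_\theta\to\mu^V$ as $\theta\to\infty$. By \eqref{eq:growth} and the minimality of $\mu^W$,
\begin{equation}\label{eq:stability}
 \E(\mu^W-\mu^V)\le\int(V-W)\dd(\mu^W-\mu^V).
\end{equation}
Let $S_n$ be the set of continuous $V$ such that, for each $N\geq2$, some minimizer of $\HN$ satisfies $|\int f\dd(\emp-\mu^V)|\le nN^{q^*/2}$. Letting $\beta\to\infty$ in the thermal bound shows that every continuous $V$ lies in some $S_n$. Each $S_n$ is closed in the uniform norm, by compactness and \eqref{eq:stability}. By Baire's theorem, some $S_n$ contains a closed ball, say with center $V_0$ and radius $3\epsilon$.

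Put $V_1=V_0-\epsilon f$. Fix $N$, and let $Y$ be a minimizer for $V_1$ as in the definition of $S_n$. Choose a continuous $\chi$ with values in $[0,1]$ that equals $1$ exactly at the points of $Y$, and put $W_k=V_0-\epsilon f\chi^k\in S_n$. Then $W_k\ge V_1$, with equality exactly at the points of $Y$. Since $g(0)=\infty$, the only minimizers for $W_k$ are the permutations of $Y$.

The measures $\mu^{W_k}$ have bounded energy, so they give uniformly small mass to short intervals. Hence $\int\chi^k\dd\mu^{W_k}\to0$, and $\mu^{W_k}\to\mu^{V_0}$ by \eqref{eq:stability}. Both $\int f\dd\mu^{V_0}$ and $\int f\dd\mu^{V_1}$ are therefore within $nN^{q^*/2}$ of the average of $f$ over $Y$. As $N$ is arbitrary, they are equal, and \eqref{eq:stability} gives $\mu^{V_0}=\mu^{V_1}$. By Lemma \ref{lem:foc}, $f$ is then constant a.e.\ for this measure. So the measure is carried by at most two points, which contradicts the finiteness of its energy.

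\end{document}
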